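# Exact Conditions for Mean Square Stabilization with Scheduled Sensors over Power Constrained Fading Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers a linear Gaussian plant whose sensors compete for access to power constrained fading links with different statistics. Transmissions are orthogonal, feedback is noiseless, and the power limit holds for every fading and scheduling history. The fading is i.i.d. or is driven by a finite Markov state that the scheduler observes. For sensors that send scaled innovations, a necessary and sufficient condition for the existence of a mean square stabilizing scheduler is derived, for any dimension and eigenvalue structure. The condition ranges over weighted chains of subspaces, and a myopic scheduler attains it. For scalar links, a condition of the same form is necessary and sufficient over all causal encoders. The two conditions coincide if the outputs are scalar and no ratio of distinct unstable eigenvalues is a root of unity. For such plants and a single link, one fixed detectable output, sent without any scheduling, stabilizes whenever any encoder of the full state does.

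## I. Introduction

The sensors of a wireless control loop share one medium, and each reaches the controller through a link that is noisy and subject to fading. The first design question is whether any rule for granting access can keep the plant stable.

Much is known for a single link. Over an AWGN channel, the capacity must exceed the sum of the log-magnitudes of the unstable eigenvalues [1], [2], as in the data-rate theorem [3]. When the link quality is random, every unstable invariant subspace gives a necessary condition [4], [5]. Xu, Mo and Xie [6] assigned a scalar feedback encoder to each mode and scheduled these encoders over a common lossy link. Their optimal scheduler meets the necessary conditions in dimension two, and they noted that its construction does not extend to three or more modes. General and Markov fading are treated in [7]–[9], again for one link and a sensor that sees the whole state. Time-invariant linear coding over parallel links without fading is characterized in [10].

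A second line of work has no power constraint. For Kalman filtering with intermittent observations [11], the critical loss probability was found in [12] for non-degenerate systems, and by Park and Sahai [13] in general, in terms of eigenvalue cycles. Prescribed periodic or random schedules are analyzed in [14]. For schedules chosen online, [15] shows that a critical surface of loss rates exists.

Neither line determines when several sensors with finite power can be scheduled. Without a power limit, a few suitable packets reset the estimation error. With a limit, a transmission removes only part of the uncertainty, so the sensors compete persistently. The value of a transmission then depends on the orientation of the error covariance, which depends on all earlier fades and decisions.

This paper solves the problem for arbitrary output matrices, unequal and possibly correlated links, and arbitrary constraints on which sensors may transmit in the same period. It assumes Gaussian noises, orthogonal transmissions, noiseless feedback, an observed channel state and the conditional power constraint (3). There are three results.

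- Theorem 1 gives the exact condition for sensors that send scaled innovations, including the boundary case. A scheduler that greedily minimizes a Schatten quasi-norm of the covariance attains it.
- Theorem 2 gives the exact condition over all causal encoders when the links are scalar. The subspace conditions of [4]–[6] must be replaced by conditions on weighted chains of subspaces.
- Corollary 2 shows that, for scalar outputs and no eigenvalue cycles, sending innovations is optimal. In particular, the mode scheduler of [6] can then be replaced by any fixed detectable output, in every dimension.

The encoder follows Schalkwijk and Kailath [16], and the entropy power argument builds on [2]–[5]. The scheduler is related to the exponential rule for queues [17]. Weighted chains and their degeneration are borrowed from geometric invariant theory [18].

Section II describes the model. Section III treats innovation encoders, and Section IV treats general encoders and gives examples. Section V concludes, and the Appendix proves the two main lemmas.

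## II. Problem Formulations and Preliminaries

The plant and its $M$ sensors are
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_{j,t}=C_jx_t+v_{j,t},\tag{1}$$
where $x_t\in\mathbb R^N$, $y_{j,t}\in\mathbb R^{m_j}$ and $(A,B)$ is stabilizable. The vectors $x_0,w_t,v_{j,t}$ are independent zero-mean Gaussians with positive definite covariances $\Sigma_0,W,R_j$. Let $\omega$ be the smallest eigenvalue of $W$. Choose coordinates with $A=\mathrm{diag}(A_u,A_s)$, where $A_s$ is Schur stable and all eigenvalues of $A_u\in\mathbb R^{d\times d}$, $d\ge1$, have modulus at least one. The unstable subspace is $\mathcal U=\mathbb R^d\times\{0\}$.

At time $t$, a scheduler located at the controller picks a set $S_t$ from a given nonempty family $\mathcal S$ of subsets of $\{1,\dots,M\}$. Time division corresponds to the family of singletons. The sensors in $S_t$ transmit one after another, in order of index, over the links
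$$r_{j,t}=\gamma_{j,t}s_{j,t}+n_{j,t},\tag{2}$$
with scalar gains $\gamma_{j,t}$ and independent standard Gaussian noises $n_{j,t}$. The input $s_{j,t}$ has $m_j$ entries in Section III and one entry in Section IV.

The channel state $z_t$ is a stationary irreducible finite Markov chain with transition matrix $Q$. Given the chain, the vectors $\gamma_t=(\gamma_{1,t},\dots,\gamma_{M,t})$ are independent, with a law that depends only on $z_t$. States and gains are independent of $x_0$ and all noises. A chain with one state gives i.i.d. fading. The controller sees $z_t$ before choosing $S_t$ and learns $\gamma_{j,t}$ together with $r_{j,t}$. What it knows is fed back to the sensors before each transmission.

Let $\mathcal G_t$ be generated by $z_\tau,S_\tau$ for $\tau\le t$ and $\gamma_\tau$ for $\tau<t$. Each entry $s$ of $s_{j,t}$ must satisfy
$$\mathbb E\{s^2\mid\mathcal G_t,\gamma_t\}\le P_j.\tag{3}$$
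The plant is mean square stabilized if $\sup_t\mathbb E\|x_t\|^2<\infty$. Write $\delta_{j,t}=1/(1+\gamma_{j,t}^2P_j)$. For one sensor and i.i.d. fading, the necessary condition of [5], [6] is
$$|\det(A|_V)|^{2/k}\,\mathbb E\{\delta^{1/k}\}<1\tag{4}$$
for every $A$-invariant $V\subseteq\mathcal U$ of dimension $k\ge1$.

**Remark 1.** The derivation of (4) in [5] bounds the information in each transmission by $-\frac12\ln\delta$ given the past, so it also uses a conditional power limit. If power is constrained only on average over fading histories, it can be saved for long fades [19]. That is a different problem and is not considered here.

Let $p$ be the least positive integer such that $\lambda^p=\mu^p$ whenever $\lambda,\mu$ are eigenvalues of $A_u$ whose ratio is a root of unity. Thus $p=1$ means that distinct unstable eigenvalues form no cycle in the sense of [13].

**Definition 1.** A *weighted flag* $\mathcal F$ consists of weights $\pi_1,\dots,\pi_d\ge0$ with $\sum_kk\pi_k=1$ and nested subspaces $V_k\subseteq\mathcal U$ with $\dim V_k=k$, one for each $k$ with $\pi_k>0$. The flag $A\mathcal F$ has the same weights and the subspaces $AV_k$. The flag is *periodic* if $A^p\mathcal F=\mathcal F$.

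Let $J(V)$ be the factor by which $A$ multiplies volume in $V$. Define
$$a(\mathcal F)=\prod_kJ(V_k)^{2\pi_k},\qquad\theta_j(\mathcal F)=\sum_k\pi_k\dim(C_jV_k),$$
and, for a periodic flag,
$$h(\mathcal F)=\frac1p\sum_k\pi_k\ln|\det(A^p|_{V_k})|.$$
For a periodic flag, $\prod_{t<p}a(A^t\mathcal F)=e^{2ph(\mathcal F)}$. For $\theta\in[0,1]^M$, with the convention $0^0=1$, let
$$g_z(\theta)=\min_{S\in\mathcal S}\mathbb E\Big\{\prod_{j\in S}\delta_{j,t}^{\theta_j}\,\Big|\,z_t=z\Big\},\qquad G(\theta)=\mathrm{diag}_z\big(g_z(\theta)\big)\,Q.$$
The entries of $G$ are nonincreasing in $\theta$. The spectral radius is denoted by $\rho$. Both necessity proofs rest on the following lemma.

**Lemma 1.** Let $\mathcal F$ be periodic, and let $c_{j,k,t}\in[0,k]$ have period $p$ in $t$. Suppose that under some causal scheduler there are positive $\mathcal G_t$-measurable variables $D_{k,t}$, with expectations bounded in $t$, such that
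$$\exp\mathbb E\{\ln D_{k,t+1}\mid\mathcal G_t,\gamma_t,z_{t+1}\}\ge\Big(J(A^tV_k)^2\prod_{j\in S_t}\delta_{j,t}^{c_{j,k,t}}\Big)^{1/k}D_{k,t}+\omega.\tag{5}$$
Put $\theta^t_j=\sum_k\pi_kc_{j,k,t}$ and $\Pi=e^{2ph(\mathcal F)}G(\theta^0)\cdots G(\theta^{p-1})$. Then $\rho(\Pi)<1$.

*Proof.* The geometric mean $D_t=\prod_kD_{k,t}^{k\pi_k}$ has bounded expectation. Jensen's inequality and the superadditivity of the geometric mean give
$$\mathbb E\{D_{t+1}\mid\mathcal G_t,\gamma_t,z_{t+1}\}\ge a(A^t\mathcal F)D_t\prod_{j\in S_t}\delta_{j,t}^{\theta^t_j}+\omega.$$
Let $f_t$ be the row vector with entries $\mathbb E\{D_t1_{z_t=z}\}$, and let $\varpi>0$ be the stationary law of $z_t$. Given $\mathcal G_t$, the variables $\gamma_t$ and $z_{t+1}$ are independent, with laws determined by $z_t$. Hence
$$f_{t+1}\ge a(A^t\mathcal F)f_tG(\theta^t)+\omega\varpi.$$
It follows that
$$\mathbb ED_{mp}\ge\omega\sum_{i<m}\varpi\Pi^i\mathbf 1\ge\omega\big(\min_z\varpi_z\big)\sum_{i<m}\rho(\Pi)^i,$$
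which is bounded only if $\rho(\Pi)<1$. ∎

## III. Innovation Scheme for $N$-dimensional Systems

### A. Encoder and Decoder Design

Let $\hat x$ and $\Sigma$ be the controller's conditional mean and covariance of $x_t$ just before sensor $j$ transmits. The sensor sends
$$s_{j,t}=\sqrt{P_j}\,(C_j\Sigma C_j'+R_j)^{-1/2}(y_{j,t}-C_j\hat x).\tag{6}$$
By induction, the conditional law of $x_t$ stays Gaussian under any causal scheduler and controller, and (3) holds. The decoder adds $\gamma_{j,t}\delta_{j,t}\sqrt{P_j}\,\Sigma C_j'(C_j\Sigma C_j'+R_j)^{-1/2}r_{j,t}$ to $\hat x$. It replaces $\Sigma$ by $\Phi_j(\Sigma,\delta_{j,t})$, where
$$\begin{aligned}\Phi_j(\Sigma,\delta)&=\Sigma-(1-\delta)\Sigma C_j'(C_j\Sigma C_j'+R_j)^{-1}C_j\Sigma\\&=\delta\Sigma+(1-\delta)\min_\Gamma\{(I-\Gamma C_j)\Sigma(I-\Gamma C_j)'+\Gamma R_j\Gamma'\}.\end{aligned}$$
The minimum is in the semidefinite order. Thus $\Phi_j$ is nondecreasing in $\Sigma$, $R_j$ and $\delta$, and $\delta\Sigma\le\Phi_j(\Sigma,\delta)\le\Sigma$.

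Let $\Phi_S$ be the composition of these updates over $j\in S$, and let $\hat x_t,\Sigma_t$ be the values at the start of period $t$. Then
$$\Sigma_{t+1}=A\,\Phi_{S_t}(\Sigma_t,\delta_t)A'+W.\tag{7}$$
Every controller has $\mathbb E\|x_t\|^2\ge\mathbb E\,\mathrm{tr}\,\Sigma_t$. Conversely, $u_t=K\hat x_t$ with $A+BK$ stable gives
$$x_{t+1}=(A+BK)x_t+BK(\hat x_t-x_t)+w_t.$$
So stabilizability is equivalent to the existence of a scheduler with $\sup_t\mathbb E\,\mathrm{tr}\,\Sigma_t<\infty$. The analysis of (7) below also allows $\delta_{j,t}=0$, which represents a perfectly received packet.

### B. Scheduler Design

For a covariance $\Sigma$ with upper left $d\times d$ block $X$, define
$$U_\beta(\Sigma)=(\mathrm{tr}\,X^\beta)^{1/\beta}.$$

> **Algorithm 1: Myopic Scheduler** (parameters $\eta,\beta\in(0,1)$)
>
> - Set $\tilde\Sigma_0=\Sigma_0$ and write $\tilde\delta_{j,t}=\max(\delta_{j,t},\eta)$.
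> - At time $t$, choose the $S\in\mathcal S$ that minimizes $\mathbb E\{U_\beta(\Phi_S(\tilde\Sigma_t,\tilde\delta_t))\mid\tilde\Sigma_t,z_t\}$, breaking ties in a fixed order.
> - After the transmissions, set $\tilde\Sigma_{t+1}=A\Phi_{S_t}(\tilde\Sigma_t,\tilde\delta_t)A'+W$, and repeat.

By monotonicity, $\Sigma_t\le\tilde\Sigma_t$.

**Remark 2.** The value $\beta=1$ would give the usual trace criterion, and the limit $\beta\to0$ gives the determinant criterion. For small positive $\beta$, the index still dominates $\|X\|$, but it changes like a product of volumes. Volumes transform simply under both the dynamics and the transmissions.

### C. Stability Results

**Theorem 1.** Under the assumptions of Section II and with the encoders (6), a mean square stabilizing causal scheduler and controller exist if and only if every periodic weighted flag $\mathcal F$ satisfies
$$e^{2ph(\mathcal F)}\,\rho\Big(G(\theta(\mathcal F))\,G(\theta(A\mathcal F))\cdots G(\theta(A^{p-1}\mathcal F))\Big)<1.\tag{8}$$
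In that case Algorithm 1 with $u_t=K\hat x_t$ is stabilizing, provided that $\eta$ is small enough and $\beta$ is small enough given $\eta$.

For i.i.d. fading and $p=1$, condition (8) reads
$$\prod_k|\det(A|_{V_k})|^{2\pi_k}\cdot\min_{S\in\mathcal S}\mathbb E\Big\{\prod_{j\in S}\delta_j^{\sum_k\pi_k\dim(C_jV_k)}\Big\}<1.$$

The proof uses two lemmas, which are proved in the Appendix. The first shows that a large covariance behaves like a weighted flag.

Fix a sequence $\beta_\nu\to0$. Let $\Sigma^\nu$ be covariances whose unstable blocks $X^\nu$ have eigenvalues $\sigma_1\ge\dots\ge\sigma_d$. We say that $\Sigma^\nu$ has *profile* $\mathcal F$ if:

1. the inverses $(\Sigma^\nu)^{-1}$ and the stable blocks of $\Sigma^\nu$ are bounded;
2. $\sum_l\sigma_l^{\beta_\nu}\to\infty$, and $\sigma_i^{\beta_\nu}/\sum_l\sigma_l^{\beta_\nu}\to\sum_{k\ge i}\pi_k$ for each $i$;
3. for each $k$ with $\pi_k>0$, the span of the $k$ leading eigenvectors of $X^\nu$ tends to $V_k$.

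**Lemma 2.** Let $\Sigma^\nu$ have profile $\mathcal F$, and write $U=U_{\beta_\nu}$.

(a) For fixed $\eta>0$ and any $\delta_\nu\in[\eta,1]$, the sequence $\Phi_j(\Sigma^\nu,\delta_\nu)$ has profile $\mathcal F$, and
$$U(\Phi_j(\Sigma^\nu,\delta_\nu))\le(1+o(1))\,\delta_\nu^{\theta_j(\mathcal F)}\,U(\Sigma^\nu).$$

(b) The sequence $A\Sigma^\nu A'+W$ has profile $A\mathcal F$, and
$$U(A\Sigma^\nu A'+W)=(1+o(1))\,a(\mathcal F)\,U(\Sigma^\nu).$$

The second lemma shows that periodic flags are the worst ones.

**Lemma 3.** For every weighted flag $\mathcal F$ there is a periodic weighted flag $\mathcal F^*$ such that
$$\prod_{t<T}a(A^t\mathcal F)\le e^{2Th(\mathcal F^*)+o(T)}$$
and $\theta_j(A^t\mathcal F)\ge\theta_j(A^t\mathcal F^*)$ for all $j$ and all sufficiently large $t$.

*Proof of Theorem 1.* **Necessity.** Fix a periodic flag and an index $k$ with $\pi_k>0$. Let the columns of $Z_t$ be an orthonormal basis of $A^tV_k$, and put
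$$Y_t(\Sigma)=(Z_t'\Sigma^{-1}Z_t)^{-1}.$$
This Schur complement is the largest matrix $Y$ with $Z_tYZ_t'\le\Sigma$. Let $D_{k,t}=(\det Y_t(\Sigma_t))^{1/k}$. It is at most $\|\Sigma_t\|$, so it has bounded expectation under a stabilizing scheduler.

Consider an update $\Sigma^+=\Phi_j(\Sigma,\delta)$. The matrix
$$(\Sigma^+)^{-1}-\Sigma^{-1}=(\Sigma^+)^{-1}(\Sigma-\Sigma^+)\Sigma^{-1}$$
vanishes on $\ker C_j$. Hence $Y_t(\Sigma^+)^{-1}-Y_t(\Sigma)^{-1}$ has rank at most $c_{j,k,t}:=\dim(C_jA^tV_k)$. Also $Y_t(\Sigma^+)\ge\delta Y_t(\Sigma)$. So at most $c_{j,k,t}$ eigenvalues of $Y_t(\Sigma)^{-1}Y_t(\Sigma^+)$ differ from one, and each is at least $\delta$. This gives
$$\det Y_t(\Sigma^+)\ge\delta^{c_{j,k,t}}\det Y_t(\Sigma).$$

Next write $AZ_t=Z_{t+1}L_t$, so that $|\det L_t|=J(A^tV_k)$. Since
$$A\Sigma A'+W\ge Z_{t+1}\big(L_tY_t(\Sigma)L_t'+\omega I\big)Z_{t+1}',$$
we have $Y_{t+1}(A\Sigma A'+W)\ge L_tY_t(\Sigma)L_t'+\omega I$. Minkowski's determinant inequality now gives (5), and Lemma 1 gives (8).

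**Sufficiency.** *Step 1: choice of $\eta$.* The left side of (8) depends on the subspaces only through dimensions, determinants and ranks, which take finitely many values. So it suffices to consider finitely many chains, each with weights in a compact simplex.

If $\delta$ is replaced by $\max(\delta,\eta)$, the left side becomes continuous in the weights. It decreases to its original value as $\eta\downarrow0$. The sets of weights on which it is below one therefore form an increasing open cover of the simplex. By compactness, (8) holds for $\tilde\delta$ with a uniform margin when $\eta$ is small. Fix such an $\eta$, and compute $g$ and $G$ from $\tilde\delta$ for the rest of the proof.

*Step 2: contraction.* Choose $c_0>0$ with $\Sigma_0,W\ge c_0I$. Choose $\bar\Sigma\ge\Sigma_0^{ss}$ with $A_s\bar\Sigma A_s'+W^{ss}\le\bar\Sigma$, where $ss$ marks the stable block. The recursion for $\tilde\Sigma_t$ preserves the set
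$$\mathcal D=\{\Sigma:\Sigma\ge c_0I,\ \Sigma^{ss}\le\bar\Sigma\},$$
and $(\tilde\Sigma_t,z_t)$ is a time-homogeneous Markov chain. Let $F_t(\Sigma,z)$ be the expectation of $U_\beta(\tilde\Sigma_t)$ when the chain starts from $(\Sigma,z)$.

We claim that there is an integer $T_0\ge2$ with the following property. If $\beta\le1/T_0$, $\Sigma\in\mathcal D$ and $\mathrm{tr}\,X^\beta\ge T_0$, then for each $z$,
$$F_T(\Sigma,z)\le\tfrac12U_\beta(\Sigma)\quad\text{for some }T\in\{1,\dots,T_0\}.\tag{9}$$

Suppose not. Taking $T_0=\nu$ gives counterexamples $(\beta_\nu,\Sigma^\nu,z^\nu)$. By compactness of the simplex and the Grassmannians, a subsequence of $\Sigma^\nu$ has a profile $\mathcal F$.

Fix $T$. By Lemma 2, the matrix $\tilde\Sigma_t$ has profile $A^t\mathcal F$ for $t\le T$, whatever the gains and decisions are. These may be chosen differently for each $\nu$, so the $o(1)$ terms are uniform over them. Apply Lemma 2(a) to the set that attains $g_{z_t}(\theta(A^t\mathcal F))$. The set chosen by Algorithm 1 does at least as well in expectation, so Lemma 2(b) gives
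$$\mathbb E\{U(\tilde\Sigma_{t+1})\mid\mathcal G_t,z_{t+1}\}\le(1+o(1))\,a(A^t\mathcal F)\,g_{z_t}(\theta(A^t\mathcal F))\,U(\tilde\Sigma_t).$$
Iterating over $t<T$, we obtain
$$\limsup_\nu\frac{F_T(\Sigma^\nu,z^\nu)}{U(\Sigma^\nu)}\le\prod_{t<T}a(A^t\mathcal F)\cdot\big\|G(\theta(\mathcal F))\cdots G(\theta(A^{T-1}\mathcal F))\big\|_\infty.$$
By Lemma 3, $G(\theta(A^t\mathcal F))\le G(\theta(A^t\mathcal F^*))$ entrywise for large $t$. The growth bound of Lemma 3, Gelfand's formula and (8) for $\mathcal F^*$ then show that the right side tends to zero as $T\to\infty$. So (9) holds with one fixed $T$ for all large $\nu$ in the subsequence, a contradiction.

*Step 3: boundedness.* Fix $\beta\le1/T_0$ and put $\varrho=2^{-1/T_0}$. On $\mathcal D$, one period multiplies $U_\beta$ by at most a constant. Hence $F_t\le c_1\varrho^tU_\beta$ for $t\le T_0$. Moreover, every state has a $T\in\{1,\dots,T_0\}$ with
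$$F_T\le\varrho^TU_\beta+c_2.$$
This follows from (9) if $\mathrm{tr}\,X^\beta\ge T_0$, and it holds with $T=1$ otherwise. Induction on $t$, using the Markov property at time $T$, gives
$$F_t\le c_1\varrho^tU_\beta+c_1c_2\sum_{i<t}\varrho^i.$$
Since $U_\beta\ge\|X\|$ and the stable block is bounded, $\mathbb E\,\mathrm{tr}\,\Sigma_t\le\mathbb E\,\mathrm{tr}\,\tilde\Sigma_t$ is bounded. ∎

**Remark 3.** Sufficiency remains valid if $\Sigma_0,W,R_j$ are only positive semidefinite. Use pseudo-inverses in the encoder and decoder, and run Algorithm 1 with larger positive definite covariances. Monotonicity still gives $\Sigma_t\le\tilde\Sigma_t$.

If $W=0$ and $R_j=0$, as in [6], the state can also be driven to zero. By the margin in Step 1, (8) holds for $\kappa A$ with some $\kappa>1$. By homogeneity, $\kappa^{2t}\Sigma_t$ obeys (7) for $\kappa A$. The scheduler designed for $\kappa A$ therefore gives $\mathbb E\|x_t\|^2\to0$ exponentially.

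When there is nothing to schedule, single subspaces suffice.

**Corollary 1.** Let one sensor with output matrix $C$ use (6) at every time, with i.i.d. fading. The plant can be mean square stabilized if and only if
$$|\det(A^p|_V)|^{2/k}\prod_{t=0}^{p-1}\mathbb E\big\{\delta^{\dim(CA^tV)/k}\big\}<1\tag{10}$$
for every $A^p$-invariant $V\subseteq\mathcal U$ of dimension $k\ge1$.

*Proof.* Condition (10) is (8) for a flag with one subspace. For a general flag, Hölder's inequality bounds the left side of (8) by the geometric mean of the left sides of (10), with exponents $k\pi_k$. ∎

If $\delta\in\{0,1\}$, the product in (10) depends only on the number of times $t<p$ at which $CA^tV\ne0$. This is the eigenvalue cycle effect found in [13].

## IV. Optimal Scheme among All Causal Encoders

In this section each scheduled sensor has one scalar channel use, whatever $m_j$ is. Its input may be any function of its own past and present measurements and of the feedback, subject to (3). Independent randomization is allowed.

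### A. Encoder Design

Each sensor stores its previous $N$ measurements. The scheduler chooses $S_t$ and, for each $j\in S_t$, one stored scalar. Sensor $j$ sends the scaled innovation of that scalar.

This is the scheme of Section III for the augmented state
$$\big(x_t,\ (y_{j,t-i})_{1\le j\le M,\,1\le i\le N}\big),$$
with the registers initially zero. Each stored scalar of sensor $j$ acts as a separate noiseless sensor with gain $\gamma_{j,t}$, and Algorithm 1 makes the choice.

### B. Stability Results

Let $\mathcal N_j$ be the unobservable subspace of $(A,C_j)$, and define
$$\bar\theta_j(\mathcal F)=\sum_{k:\,V_k\not\subseteq\mathcal N_j}\pi_k.$$
Since $A$ maps $\mathcal N_j\cap\mathcal U$ onto itself, $\bar\theta(A\mathcal F)=\bar\theta(\mathcal F)$.

**Theorem 2.** Under the assumptions of Section II and with scalar links, there exist causal encoders, a scheduler and a controller that satisfy (3) and mean square stabilize the plant if and only if
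$$e^{2h(\mathcal F)}\,\rho\big(G(\bar\theta(\mathcal F))\big)<1\tag{11}$$
for every periodic weighted flag $\mathcal F$. The scheme of Section IV-A attains this condition.

*Proof.* **Sufficiency.** The augmentation adds only zero eigenvalues. The new unstable subspace is
$$\{(x,(C_j(A|_{\mathcal U})^{-i}x)_{j,i}):x\in\mathcal U\},$$
which we identify with $\mathcal U$. On it, the stored scalars of sensor $j$ are the rows of $C_j(A|_{\mathcal U})^{-i}$, $1\le i\le N$. By the Cayley–Hamilton theorem, their common kernel is $\mathcal N_j\cap\mathcal U$.

For any flag, the exponent $\theta$ of each such row is therefore at most $\bar\theta_j$. If $\bar\theta_j>0$, some row is nonzero on the smallest $V_k\not\subseteq\mathcal N_j$. That row is nonzero on all larger $V_k$, so its exponent equals $\bar\theta_j$. Thus each factor $G$ in (8) for the augmented system equals $G(\bar\theta(\mathcal F))$, and (8) becomes (11). Theorem 1 and Remark 3 apply.

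**Necessity.** Take a stabilizing scheme and a periodic flag. Fix $k$ with $\pi_k>0$, and let $Z_t,L_t$ be as in the proof of Theorem 1. Put $\xi_t=Z_t'x_t$ and $\zeta_t=x_t-Z_t\xi_t$. Let $\mathcal H_t$ be generated by $\mathcal G_t$, the channel outputs before period $t$, the vectors $\zeta_0,\dots,\zeta_t$, all measurement noises and all randomization. Define
$$D_{k,t}=\frac1{2\pi e}\exp\Big(\frac2kH(\xi_t\mid\mathcal H_t)\Big),$$
where the conditional differential entropy $H$ is computed under the law given $\mathcal G_t$. Then $D_{k,0}>0$, and the maximum entropy bound gives $D_{k,t}\le\mathbb E\{\|x_t\|^2\mid\mathcal G_t\}$.

Now work under the law given $(\mathcal G_t,\gamma_t,z_{t+1})$. The added conditioning does not change the joint law of $\xi_t$ and $\mathcal H_t$. Consider the information that $r_{j,t}$ carries about $\xi_t$, given $\mathcal H_t$ and the earlier outputs of period $t$.

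- If $V_k\subseteq\mathcal N_j$, then $y_{j,\tau}=C_j\zeta_\tau+v_{j,\tau}$ for all $\tau\le t$. So $s_{j,t}$ is known from the conditioning, and the information is zero.
- Otherwise, (3) and the Gaussian capacity bound show that it is at most $-\frac12\ln\delta_{j,t}$.

Let $c_{j,k,t}$ be zero in the first case and one in the second. With $r_t$ denoting all outputs of period $t$, the chain rule gives
$$H(\xi_t\mid\mathcal H_t,r_t)\ge H(\xi_t\mid\mathcal H_t)+\frac12\sum_{j\in S_t}c_{j,k,t}\ln\delta_{j,t}.$$

The dynamics read $x_{t+1}=Z_{t+1}L_t\xi_t+A\zeta_t+Bu_t+w_t$. Given $(\mathcal H_t,r_t)$, revealing $\zeta_{t+1}$ is thus the same as revealing the component of $w_t$ orthogonal to $A^{t+1}V_k$, which is independent of the past. Therefore
$$\xi_{t+1}=L_t\xi_t+\tilde w+(\text{an }\mathcal H_{t+1}\text{-measurable term}).$$
Here $\tilde w$ is Gaussian, is independent of $(\xi_t,\mathcal H_{t+1})$, and has covariance $(Z_{t+1}'W^{-1}Z_{t+1})^{-1}\ge\omega I$.

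The conditional entropy power inequality [20] states that
$$e^{2H(\xi+\tilde w\mid\mathcal H)/k}\ge e^{2H(\xi\mid\mathcal H)/k}+e^{2H(\tilde w)/k}$$
for vectors in $\mathbb R^k$ with $\tilde w$ independent of $(\xi,\mathcal H)$. It shows that $\frac1{2\pi e}\exp(\frac2kH(\xi_{t+1}\mid\mathcal H_{t+1}))$ is at least the right side of (5). This entropy is the average, over $S_{t+1}$, of the entropy that defines $D_{k,t+1}$. Hence (5) holds, and Lemma 1 gives (11). ∎

The necessity proof does not use $R_j>0$, so it also covers noiseless measurements.

**Corollary 2.** Suppose that $p=1$ and all outputs and links are scalar. Then the encoders (6) with Algorithm 1, for suitable $\eta$ and $\beta$, stabilize the plant whenever any causal scheme satisfying (3) does. For a single link, the innovation of any fixed scalar output with $(A,C)$ detectable stabilizes whenever any such encoder of the full state does. With i.i.d. fading, this happens exactly when (4) holds.

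*Proof.* Periodic flags are now $A$-invariant. An invariant $V$ lies in $\mathcal N_j$ exactly when $C_jV=0$. So $\theta=\bar\theta$, and (8) is the same as (11). For a detectable sensor, $\bar\theta=\sum_k\pi_k$, just as for $C=I$. The last claim is Corollary 1. ∎

### C. Examples

*Single subspaces are not enough.* Let $A=\mathrm{diag}(\lambda_1,\lambda_2)$ have distinct moduli above one. Sensor $j$ measures mode $j$, and one sensor transmits per period. Both links have $P_j=7$ and i.i.d. gains in $\{0,1\}$, with loss probabilities $1/2$ and $2/3$. The periodic flags are indexed by $\alpha=\bar\theta_1=1-\bar\theta_2\in[0,1]$, and (11) becomes
$$|\lambda_1|^{2\alpha}|\lambda_2|^{2(1-\alpha)}\min\Big\{\frac{1+8^{-\alpha}}2,\ \frac{2+8^{\alpha-1}}3\Big\}<1.$$
The two terms in the minimum are log-convex in $\alpha$ and cross at $\alpha=1/3$. So only $\alpha=0,\frac13,1$ matter, and the exact region is
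$$\lambda_1^2<\frac{16}9,\qquad\lambda_2^2<\frac{24}{17},\qquad\lambda_1^2\lambda_2^4<\frac{64}{27}.$$
The last inequality comes from the flag formed by the second axis and the plane.

Now take $\lambda_1^2=3/2$ and $\lambda_2^2=4/3$. All three single-subspace conditions, given by $\alpha=0,\frac12,1$, hold. At their Shannon capacities, the links would need only about 81% of the time to carry the two modes. Yet $\lambda_1^2\lambda_2^4=8/3>64/27$, so no scheme satisfying (3) stabilizes this plant.

*The hypothesis $p=1$ in Corollary 2 is needed.* Let $A=\mathrm{diag}(\lambda,-\lambda)$ and $C=[1\ \ 1]$, with i.i.d. fading. Then $p=2$, and the binding subspace in (10) is $\ker C$. The encoder (6) therefore works exactly when $\lambda^4\,\mathbb E\delta<1$, while Theorem 2 gives $\lambda^2\,\mathbb E\sqrt\delta<1$. For the link used in [6], with unit signal-to-noise ratio and loss probability $0.7$, the two thresholds for $\ln|\lambda|$ are about $0.0406$ and $0.0460$.

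## V. Conclusions

This paper has characterized when sensors that share power constrained fading links can stabilize a linear Gaussian plant, under orthogonal access, noiseless feedback, an observed channel state and a conditional power limit. The conditions are exact for innovation encoders and, with scalar links, for all causal encoders. Every obstruction is a periodic weighted flag, and a myopic scheduler succeeds when there is none. The scheduler parameters are obtained by compactness, so no explicit values or performance bounds are given. These questions, as well as hidden channel states and interfering transmissions, are left for further study.

## Appendix

A $k$-dimensional subspace is represented, up to scale, by its Plücker vector, the exterior product of a basis. The induced action of a matrix $L$ is written $\wedge^kL$. The map $X\mapsto\wedge^kX$ preserves the order of positive semidefinite matrices.

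*Proof of Lemma 2.* We drop the index $\nu$. In both parts the new unstable block is $X^+=LYL'$, with $c_3^{-1}X\le Y\le c_3X$ for a constant $c_3$. In (a), $L=I$. In (b), $L=A_u$ and $Y=X+A_u^{-1}W^{uu}(A_u^{-1})'$, where $W^{uu}$ is the unstable block of $W$.

The numbers $\ell_i=\ln(\sigma_i(X^+)/\sigma_i)$ are therefore bounded, so property 2 of a profile persists with the same weights. Property 1 persists because $\eta\Sigma\le\Phi_j\le\Sigma$ and $W>0$. Since $\beta\to0$,
$$\ln\frac{U(\Sigma^+)}{U(\Sigma)}=\frac1\beta\ln\frac{\sum_i\sigma_i^\beta e^{\beta\ell_i}}{\sum_i\sigma_i^\beta}=\sum_k\pi_k(\ell_1+\dots+\ell_k)+o(1).\tag{12}$$

Fix $k$ with $\pi_k>0$, and set $\sigma_{d+1}=0$. By property 2, $\sigma_k^\beta\to\infty$ and $(\sigma_{k+1}/\sigma_k)^\beta$ has a limit below one. Thus
$$(1+\sigma_{k+1})/\sigma_k\to0.\tag{13}$$
Let $\psi$ be a unit Plücker vector of $V_k$. Let $Z$ contain the $k$ leading orthonormal eigenvectors of $X$, and let $\Delta=\mathrm{diag}(\sigma_1,\dots,\sigma_k)$. By (13) and property 3, $\wedge^kX/\det\Delta\to\psi\psi'$. Since $\wedge^kY$ lies between constant multiples of $\wedge^kX$,
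$$\frac{\wedge^kY}{\det\Delta}=\chi\,\psi\psi'+o(1),\qquad\chi=\frac{\det(Z'YZ)}{\det\Delta}\in[c_3^{-k},c_3^k].$$
Multiply by $\wedge^kL$ on the left and by its transpose on the right. The leading eigenvector of the result shows that the leading $k$-dimensional eigenspace of $X^+$ tends to $LV_k$, which is property 3. The leading eigenvalue gives
$$e^{\ell_1+\dots+\ell_k}=\chi\,\|(\wedge^kL)\psi\|^2+o(1).\tag{14}$$

In (b), $\chi\to1$ because $\sigma_k\to\infty$, and $\|(\wedge^kA_u)\psi\|=J(V_k)$. So (12) and (14) prove (b).

For (a), regard the columns of $Z$ as vectors in $\mathbb R^N$. Take independent $x\sim N(0,\Sigma)$ and $v\sim N(0,R_j)$, and put $y=C_jx+v$ and $\xi=\Delta^{-1/2}Z'x$. Then $\xi$ is standard Gaussian, and
$$\chi=\det(\delta I+(1-\delta)\Xi),\qquad\Xi=\mathrm{Cov}(\xi\mid y)\le I.$$
We have $y=C_jZ\Delta^{1/2}\xi+\zeta$, where $\zeta=C_j(I-ZZ')x+v$ satisfies $\mathbb E\|\zeta\|^2=O(1+\sigma_{k+1})$.

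For $\phi\in C_jV_k$, put $b=\Delta^{1/2}Z'C_j'\phi$. The projection of $C_j'\phi$ on $V_k$ vanishes only if $\phi=0$. Since the range of $Z$ tends to $V_k$, there is $c_4>0$ with $\|b\|^2\ge c_4\sigma_k\|\phi\|^2$ for large $\nu$. Moreover $b'\xi=\phi'y-\phi'\zeta$, so (13) gives, uniformly in $\phi$,
$$b'\Xi b\le\mathbb E(\phi'\zeta)^2=o(\|b\|^2).$$
These vectors $b$ form a space of dimension $\dim(C_jV_k)$, so at least that many eigenvalues of $\Xi$ tend to zero. Hence $\chi\le\delta^{\dim(C_jV_k)}+o(1)$. As $\delta\ge\eta$, (12) and (14) prove (a). ∎

*Proof of Lemma 3.* *Step 1: the ranks are eventually periodic.* The eigenvalues of $A_u$ generate a finitely generated multiplicative group. So there is a multiple $q$ of $p$ for which the group $\Lambda$ generated by their $q$-th powers is torsion free. Call the functions $m\mapsto\mu^mm^i$, with $\mu\in\Lambda$ and integer $i\ge0$, *monomials*. They are linearly independent.

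Fix $j$, $k$ and $0\le t<q$, and let $Z$ be a basis matrix of $V_k$. Each minor of $C_jA^{t+qm}Z$ is a linear combination of monomials in $m$. The Skolem–Mahler–Lech theorem [21] states that the zero set of a complex linear recurrence sequence is the union of a finite set and finitely many infinite arithmetic progressions. Distinct elements of $\Lambda$ have distinct $l$-th powers for every $l\ge1$, so a nonzero combination of monomials cannot vanish on a progression. Each minor thus vanishes identically or only finitely often. Hence $\dim(C_jA^{t+qm}V_k)$ equals its maximum over $m$, denoted $c_{j,k,t}$, for all large $m$.

*Step 2: a complex periodic flag.* Identify $\Lambda$ with a lattice $\mathbb Z^l$. Order it by modulus, breaking ties lexicographically, and order the monomials by $\mu$ and then by $i$. This total order is compatible with multiplication.

Let $\psi_k$ be a unit Plücker vector of $V_k$. Expand $\psi_k(m)=(\wedge^kA_u^{qm})\psi_k$ in monomials, and let $\psi_k^\circ\mu_k^mm^{i_k}$ be its largest nonzero term. Suppose that a polynomial $f$ is homogeneous in each vector argument and that $f((\psi_k(m))_k)=0$ for all $m$. The coefficient of the largest possible monomial in this expression is $f((\psi_k^\circ)_k)$, so that value is zero.

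The Plücker relations, the nesting of subspaces and the conditions $\dim(C_jA^tV)\le c_{j,k,t}$ are all defined by such polynomials. Therefore the $\psi_k^\circ$ represent nested complex subspaces $V_k^\circ$ with
$$\dim(C_jA^tV_k^\circ)\le c_{j,k,t},\qquad0\le t<q.$$

Comparing largest terms in $\psi_k(m+1)=(\wedge^kA_u^q)\psi_k(m)$ gives $(\wedge^kA_u^q)\psi_k^\circ=\mu_k\psi_k^\circ$. Thus $V_k^\circ$ is $A^q$-invariant, and $\det(A^q|_{V_k^\circ})=\mu_k$. By the definition of $p$, the map $\lambda\mapsto\lambda^{q/p}$ is injective on the spectrum of $A_u^p$, and its derivative there is nonzero. So $A_u^p$ is a polynomial in $A_u^q$, and $V_k^\circ$ is $A^p$-invariant.

Finally, $\mu_k$ has the largest modulus occurring in $\psi_k(m)$, so
$$\prod_{t<T}J(A^tV_k)=\|(\wedge^kA_u^T)\psi_k\|\le|\mu_k|^{T/q}e^{o(T)}.$$
With the original weights, the $V_k^\circ$ form a complex periodic flag $\mathcal F^\circ$ that has both required properties.

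*Step 3: a real periodic flag.* Since $A$ and the $C_j$ are real, the conjugate flag $\bar{\mathcal F}^\circ$ is periodic and has the same values of $h$ and $\theta_j(A^t\,\cdot)$ as $\mathcal F^\circ$. Any two chains of subspaces have a common adapted basis. Apply this fact in each generalized eigenspace of $A_u^p$. It gives a basis $e_1,\dots,e_d$ of generalized eigenvectors, with eigenvalues $\lambda_1^p,\dots,\lambda_d^p$, such that every $V_k^\circ$ and $\bar V_k^\circ$ is spanned by some of the $e_i$.

A probability vector $\alpha\in\mathbb R^d$ defines a weighted flag with subspaces
$$V_\alpha(\tau)=\mathrm{span}\{e_i:\alpha_i\ge\tau\},$$
where $\pi_k$ is the length of $\{\tau>0:\dim V_\alpha(\tau)=k\}$. If this flag is periodic, its value of $h$ is $\sum_i\alpha_i\ln|\lambda_i|$, which is linear in $\alpha$. Its value of $\theta_j(A^t\,\cdot)$ is
$$\int_0^\infty\dim\big(C_jA^tV_\alpha(\tau)\big)\,d\tau=\max_{I}\sum_{i\in I}\alpha_i.$$
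The maximum is over index sets $I$ for which $(C_jA^te_i)_{i\in I}$ is linearly independent, and it is attained by choosing indices greedily in decreasing order of $\alpha_i$. This value is therefore convex in $\alpha$.

Let $\alpha^1$ and $\alpha^2$ define $\mathcal F^\circ$ and $\bar{\mathcal F}^\circ$, and let $\alpha=(\alpha^1+\alpha^2)/2$. Then
$$V_\alpha(\tau)=\sum_{\tau_1+\tau_2\ge2\tau}V_{\alpha^1}(\tau_1)\cap\overline{V_{\alpha^1}(\tau_2)}.$$
These subspaces are $A^p$-invariant and closed under conjugation, so they are the complexifications of the subspaces of a real periodic flag $\mathcal F^*$. By linearity, $h(\mathcal F^*)=h(\mathcal F^\circ)$. By convexity, $\theta_j(A^t\mathcal F^*)\le\theta_j(A^t\mathcal F^\circ)$ for all $j$ and $t$. Hence $\mathcal F^*$ has both required properties. ∎
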